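\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TCH}{TCH}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A One-Supermartingale Proof of Convergence for\\ Online Mirror Descent in Tchebycheff Scalarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective learning with a prescribed trade-off is often posed through Tchebycheff scalarization (TCH), which minimizes the largest of $m$ weighted losses. Liu, Zhang, Xie, Donahue, and Zhao solve this problem by online mirror descent and prove a high-probability convergence theorem for their algorithm, (Ada)OMD-TCH. Like the standard analysis of stochastic saddle-point problems, their proof runs additional ``ghost'' copies of mirror descent on the noise. We give a short proof without ghosts. Because the preference vector lies in the simplex, the weighted loss vector has Euclidean norm bounded independently of $m$, so one variance computation controls the noise in all objectives. The error is then bounded by the algorithm's own regret plus one explicit supermartingale. The proof recovers the full theorem, with arbitrary mirror maps, both online-to-batch conversions, the original step sizes, and every confidence level. It also halves the deviation term and removes the factor $\sqrt m$ from the rate for projected gradient updates.
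\end{abstract}

\section{Introduction}

Multi-objective learning (MOL) seeks one model that serves several competing losses, such as those of different tasks, clients, or population groups. Tchebycheff scalarization (TCH) lets a user choose the trade-off by weighting the losses and minimizing the largest. \citet{liu26} treat TCH as a game between a model $\theta$ and a distribution $\lambda$ over the objectives, and update both by online mirror descent (OMD). Their main theorem bounds the error after $T$ stochastic rounds by an explicit $\mathcal O(1/\sqrt T)$ quantity. It applies to the uniform average of the iterates (OMD-TCH) and to an average that drops dominated iterates (AdaOMD-TCH).

The difficulty in such a theorem is that the worst objective at the end of training depends on all the samples, so its accumulated noise need not have mean zero. Existing analyses follow two lines. \emph{Ghost-iterate arguments} \citep{nemirovski09} construct a second mirror descent sequence, driven by the noise, and bound its regret as well. They underlie guarantees for group distributionally robust optimization \citep{sagawa20,zhang23} and remain the usual tool in recent work \citep{neu24,bai25,horwitz26}. \citet{liu26} use one ghost per player. The version with a single ghost on the product space is the simplest earlier argument we know for general mirror maps. \emph{Union-bound arguments} \citep{clarkson12} instead control each objective separately. They produce a term in $\log(m/\gamma)$ at failure probability $\gamma$, and further work is needed to absorb it into the constants of an arbitrary mirror map.

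\begin{table}[t]
\centering\small
\caption{\textbf{Comparison with previous analyses for general mirror maps.}}\label{tab:1}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Analysis & Quantity bounded & Ghost sequences & Regret bound applied to\\
\midrule
\citet{nemirovski09} & Duality gap & One, on $\Theta\times\Delta_m$ & Algorithm and ghost\\
\citet{liu26} & Duality gap & Two, on $\Theta$ and $\Delta_m$ & Algorithm and ghosts\\
This paper & TCH error & \textbf{None} & \textbf{Algorithm only}\\
\bottomrule
\end{tabular}
\end{table}

We show that TCH needs neither device. The preference weights sum to one, so losses bounded by $U$ give a weighted loss vector of \emph{Euclidean} norm at most $U$. The largest coordinate of the accumulated noise is at most its Euclidean norm, whose expected square grows by at most $U^2$ per round. This computation does not involve the mirror maps. It yields (1) a proof of the full theorem with no ghost sequence, minimax theorem, or union bound (Table~\ref{tab:1}), (2) a deviation term half as large, and (3) a rate independent of $m$ for projected gradient updates. The only concentration result we quote is Hoeffding's lemma for a bounded real random variable.

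\section{Preliminaries}

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex in $\R^m$, $e_1,\dots,e_m$ for its vertices, and $\odot$ for the entrywise product. Given a filtration $(\F_t)$, we abbreviate $\E_t=\E[\,\cdot\mid\F_{t-1}]$.

\subsection{Multi-objective learning}

Let $\Theta\subset\R^d$ be compact and convex, and let $f=(f_1,\dots,f_m)$ be differentiable objectives. For a preference vector $w\in\Delta_m$, define
\[
\TCH(\theta;w)=\max_{i\in[m]}w_if_i(\theta),\qquad v^*=\min_{\theta\in\Theta}\TCH(\theta;w).
\]

\begin{definition}[Pareto dominance]
A point $\theta$ \emph{dominates} $\theta'$ if $f(\theta)\le f(\theta')$ entrywise and $f(\theta)\ne f(\theta')$.
\end{definition}

\subsection{Online mirror descent}

Let $\mathcal X$ be compact and convex. A \emph{mirror map}, or distance-generating function, is a continuous $\psi:\mathcal X\to\R$ that is $\mu$-strongly convex with respect to a norm $\|\cdot\|$, whose dual we denote by $\|\cdot\|_*$. Its Bregman divergence satisfies
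\[
B(u;x)=\psi(u)-\psi(x)-\ip{\nabla\psi(x)}{u-x}\ \ge\ \tfrac\mu2\|u-x\|^2 .
\]
Given $x_1\in\mathcal X$, a step size $\eta>0$, and input vectors $z_1,z_2,\dots$, OMD computes
\begin{equation}\label{eq:omd}
x_{t+1}=\argmin_{x\in\mathcal X}\ \eta\ip{z_t}{x}+B(x;x_t).
\end{equation}
As the update presupposes, $\psi$ is differentiable at the iterates. The choice $\psi=\frac12\|\cdot\|_2^2$ gives projected gradient descent (PGD), and negative entropy on the simplex gives exponentiated gradient (EG).

\section{Convergence of (Ada)OMD-TCH}

Section~\ref{sec:alg} recalls the algorithms of \citet{liu26}. Section~\ref{sec:thm} states the guarantees and the idea behind them, and Section~\ref{sec:cmp} relates the argument to earlier work. Complete proofs are in Appendix~\ref{app}.

\subsection{The algorithms}\label{sec:alg}

\textbf{Updates.} Fix $\theta_1\in\Theta$ and $\lambda_1=(1/m,\dots,1/m)$. In round $t$, a batch is drawn for each objective. The batches give an estimate $\hat f_t$ of $f(\theta_t)$ and an estimate $g_t$ of $\sum_i\lambda_{t,i}w_i\nabla f_i(\theta_t)$. Put
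\[
h_t=w\odot\hat f_t .
\]
The model $\theta_t$ follows \eqref{eq:omd} on $\Theta$ with input $g_t$, and $\lambda_t$ follows \eqref{eq:omd} on $\Delta_m$ with input $-h_t$. Each player has its own mirror map, norm, and step size, marked by a subscript $\theta$ or $\lambda$. Let $\F_t$ be generated by the batches of rounds $1,\dots,t$, so that $\theta_t$ and $\lambda_t$ are $\F_{t-1}$-measurable.

\textbf{Online-to-batch conversions.} Both algorithms give each iterate an initial weight $\omega_t=1$ and return $\hat\theta=\frac1T\sum_{t=1}^T\omega_t\theta_t$. OMD-TCH never changes the weights. AdaOMD-TCH keeps a list of non-dominated iterates. If some listed iterates dominate the new one, they share its weight equally and it is dropped. Otherwise the new iterate joins the list and takes over the weight of every listed iterate that it dominates, and those are dropped. As in the original theorem, dominance refers to the true objectives $f$.

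\subsection{Theoretical convergence guarantees}\label{sec:thm}

We work under the hypotheses of \citet[Section~3.3]{liu26}.\footnote{Their displayed batch estimators omit the factors $w_i$. These factors appear in their update rules and their proof, and are needed for unbiasedness.}

\begin{assumption}\label{assump}
Each $f_i$ is convex, and $\|\theta\|_\infty\le R$ on $\Theta$. In every round, the estimates are unbiased and bounded:
\[
\E_t\hat f_t=f(\theta_t),\qquad \E_tg_t=\sum_{i=1}^m\lambda_{t,i}w_i\nabla f_i(\theta_t),\qquad \|\hat f_t\|_\infty\le U,\qquad \|g_t\|_\infty\le L .
\]
\end{assumption}

The mirror maps enter through constants $D_\theta,D_\lambda,C_\theta,C_\lambda$ such that
\begin{equation}\label{eq:const}
\max_{u\in\Theta}B_\theta(u;\theta_1)\le D_\theta,\quad
\max_{u\in\Delta_m}B_\lambda(u;\lambda_1)\le D_\lambda,\quad
\|g_t\|_{\theta,*}^2\le C_\theta L^2,\quad
\max_{i}\|e_i\|_{\lambda,*}^2\le C_\lambda .
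\end{equation}
In place of the last condition, \citet{liu26} require $\|h_t\|_{\lambda,*}^2\le C_\lambda U^2$ for a constant $C_\lambda$ determined by $\psi_\lambda$ and $m$. The two requirements are equivalent. Theirs gives ours on the instance $w=e_i$, $f_i\equiv U$, and ours gives theirs because $\|h_t\|_{\lambda,*}\le U\sum_iw_i\|e_i\|_{\lambda,*}$.

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{assump} holds. Let $\hat\theta$ be the output of OMD-TCH or AdaOMD-TCH, and let $0<\gamma<1$.
\begin{enumerate}
\item[(a)] For any step sizes, with probability at least $1-\gamma$,
\begin{equation}\label{eq:a}
\TCH(\hat\theta;w)-v^*\le\rho_\theta+\rho_\lambda+\frac U{\sqrt T}+2(dRL+U)\sqrt{\frac2T\log\frac1\gamma},
\end{equation}
where $\rho_\theta=\frac{D_\theta}{\eta_\theta T}+\frac{\eta_\theta C_\theta L^2}{2\mu_\theta}$ and $\rho_\lambda=\frac{D_\lambda}{\eta_\lambda T}+\frac{\eta_\lambda C_\lambda U^2}{2\mu_\lambda}$.
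\item[(b)] For $\eta_\theta=\sqrt{\frac{4\mu_\theta D_\theta}{5TC_\theta L^2}}$ and $\eta_\lambda=\sqrt{\frac{4\mu_\lambda D_\lambda}{5TC_\lambda U^2}}$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:b}
\TCH(\hat\theta;w)-v^*\le\sqrt{\frac{20D_\theta C_\theta L^2}{\mu_\theta T}}+\sqrt{\frac{20D_\lambda C_\lambda U^2}{\mu_\lambda T}}+2(dRL+U)\sqrt{\frac2T\log\frac1\gamma}.
\end{equation}
\end{enumerate}
Both bounds also hold in expectation with their last term deleted.
\end{theorem}

\begin{remark}
The main theorem of \citet{liu26} is part (b) with $4(dRL+U)$ in place of $2(dRL+U)$. Their expectation bound is the expectation version of part (b).
\end{remark}

\textbf{Key idea.} Fix a minimizer $\theta^*$ of $\TCH(\,\cdot\,;w)$, and set
\begin{equation}\label{eq:XS}
X_t=\ip{h_t}{\lambda_t}+\ip{g_t}{\theta^*-\theta_t},\qquad
S_t=\sum_{s=1}^t\big(w\odot f(\theta_s)-h_s\big).
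\end{equation}
The scalar $X_t$ is a sampled tangent plane of the mixed loss, evaluated at $\theta^*$, so its mean is at most $v^*$. The vector $S_t$ is the accumulated noise in the weighted losses. Up to regret, $T$ times the error is at most the final value of
\begin{equation}\label{eq:Y}
Y_t=\sum_{s=1}^t(X_s-v^*)+P_t,\qquad\text{where}\quad P_t=\sqrt{\|S_t\|_2^2+(T-t)U^2}.
\end{equation}
In each round the expected increase of $\|S_t\|_2^2$ is at most $U^2$, which is exactly the decrease of $(T-t)U^2$. Hence $Y_t$ is a supermartingale starting at $U\sqrt T$, and one scalar tail bound finishes the proof.

Part (b) contains the two instances treated by \citet{liu26}, and part (a) improves the PGD instance.

\begin{corollary}\label{cor:old}
Suppose Assumption~\ref{assump} holds and $\theta$ uses PGD. Then \eqref{eq:b} holds with $(\mu_\theta,D_\theta,C_\theta)=(1,2dR^2,d)$, and with $(\mu_\lambda,D_\lambda,C_\lambda)=(1,2,m)$ if $\lambda$ uses PGD or $(1,\log m,1)$ if $\lambda$ uses EG. The respective rates are $\mathcal O(\sqrt{m/T})$ and $\mathcal O(\sqrt{\log m/T})$.
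\end{corollary}

\begin{corollary}\label{cor:new}
Suppose Assumption~\ref{assump} holds and both players use PGD, with $\eta_\theta=2R/(L\sqrt T)$ and $\eta_\lambda=1/(U\sqrt T)$. Then, with probability at least $1-\gamma$,
\[
\TCH(\hat\theta;w)-v^*\le\frac{2(dRL+U)}{\sqrt T}\Big(1+\sqrt{2\log(1/\gamma)}\Big).
\]
\end{corollary}

\begin{remark}
The absence of $m$ reflects the normalization $w\in\Delta_m$. For uniform $w$, TCH is $1/m$ times the worst loss, so Corollary~\ref{cor:new} is not an $m$-free rate for the unweighted worst loss.
\end{remark}

\subsection{Conceptual comparison}\label{sec:cmp}

\textbf{Ghost-iterate arguments.} A duality gap involves two best responses, both depending on the whole trajectory. The TCH error needs only the fixed point $\theta^*$ on the model side, so removing the ghost on $\Theta$ is routine. The ghost on $\Delta_m$ survives that change, because the worst objective is still random. Our contribution is to remove it too: the construction of an auxiliary algorithm and the analysis of its regret become the expansion of a square. Having a single process also settles a small point in the proof of \citet{liu26}. It intersects two events of probability at least $1-\gamma$ each, which as written gives $1-2\gamma$. Adding their two martingales before applying the tail bound would also repair this.

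\textbf{Vector concentration.} Dimension-free tail bounds for $\|S_T\|_2$ are classical \citep{pinelis94}. \citet{rakhlin17} derive one by running gradient descent on the noise, and our argument reproduces their Euclidean bound when the terms $X_s-v^*$ are omitted. We do not invoke these results. Keeping $X_t$ and $S_t$ in one process avoids splitting the failure probability between them.

\textbf{Borrowed ingredients.} The function $P_t$ is the potential of the online linear game on a Euclidean ball \citep{abernethy08}. Proving a martingale inequality through such a potential is an instance of Burkholder's method; see \citet{foster18}. Adding the regrets of two players goes back to \citet{freund99}, and the regret bound for OMD is standard \citep{beck03}. The observation that moving weight to dominating iterates is harmless is due to \citet{liu26}; we phrase it as a monotonicity statement.

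\section{Conclusion}

We proved the convergence theorem for (Ada)OMD-TCH from the regret bound of OMD and one tail bound for one explicit supermartingale. The simplification comes from a hypothesis already in the theorem: the preference weights sum to one. It lets the noise be measured in the Euclidean norm whichever mirror maps the algorithm uses, and it gives a rate independent of the number of objectives for PGD.

\appendix

\section{Proofs}\label{app}

\subsection{Theorem~\ref{th:main}: two textbook lemmas and the proof}\label{app:main}

For completeness, we include the proofs of the two standard facts that we use.

\begin{lemma}[Regret of OMD]\label{lm:regret}
The iterates \eqref{eq:omd} satisfy, for every $u\in\mathcal X$,
\[
\sum_{t=1}^T\ip{z_t}{x_t-u}\le\frac{B(u;x_1)}\eta+\frac\eta{2\mu}\sum_{t=1}^T\|z_t\|_*^2 .
\]
\end{lemma}

\begin{proof}
Optimality of $x_{t+1}$ gives the first line below, and Young's inequality with strong convexity gives the second:
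\begin{align*}
\eta\ip{z_t}{x_{t+1}-u}&\le\ip{\nabla\psi(x_{t+1})-\nabla\psi(x_t)}{u-x_{t+1}}=B(u;x_t)-B(u;x_{t+1})-B(x_{t+1};x_t),\\
\eta\ip{z_t}{x_t-x_{t+1}}&\le\tfrac{\eta^2}{2\mu}\|z_t\|_*^2+B(x_{t+1};x_t).
\end{align*}
Add the two lines, sum over $t$, and use $B\ge0$.
\end{proof}

\begin{lemma}[Azuma--Hoeffding]\label{lm:azuma}
Let $Y_0,\dots,Y_T$ be a supermartingale with $Y_0$ constant. Suppose $|Y_t-a_t|\le c$ for a constant $c>0$ and $\F_{t-1}$-measurable variables $a_t$. Then $Y_T\le Y_0+c\sqrt{2T\log(1/\gamma)}$ with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Hoeffding's lemma \citep{hoeffding63} states that $\E e^{rZ}\le e^{r\E Z+r^2c^2/2}$ whenever $Z$ lies in an interval of length $2c$. Applied conditionally, it gives $\E_te^{rY_t}\le e^{rY_{t-1}+r^2c^2/2}$ for $r>0$. Thus $\E e^{r(Y_T-Y_0)}\le e^{Tr^2c^2/2}$. Apply Markov's inequality with $r=c^{-1}\sqrt{2\log(1/\gamma)/T}$.
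\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $X_t,S_t,P_t,Y_t$ be as in \eqref{eq:XS} and \eqref{eq:Y}. Since $w\in\Delta_m$,
\begin{equation}\label{eq:key}
\|h_t\|_2\le\|h_t\|_1=\sum_iw_i|\hat f_{t,i}|\le U .
\end{equation}

\textbf{Bounding the error by $Y_T$.} Fix $i\in[m]$. Moving weight from an iterate to one that dominates it preserves $\sum_t\omega_t=T$ and does not increase $\sum_t\omega_tf_i(\theta_t)$. By convexity, both algorithms therefore satisfy $Tf_i(\hat\theta)\le\sum_tf_i(\theta_t)$. Apply Lemma~\ref{lm:regret} to $\theta$ with $u=\theta^*$ and to $\lambda$ with $u=e_i$, and add, to get $\sum_t(h_{t,i}-X_t)\le T(\rho_\theta+\rho_\lambda)$. Hence
\[
Tw_if_i(\hat\theta)\le S_{T,i}+\sum_th_{t,i}\le P_T+\sum_tX_t+T(\rho_\theta+\rho_\lambda).
\]
The right side does not depend on $i$, so
\begin{equation}\label{eq:path}
\TCH(\hat\theta;w)-v^*\le\rho_\theta+\rho_\lambda+Y_T/T .
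\end{equation}

\textbf{Bounding $Y_T$.} Convexity and \eqref{eq:key} give, respectively,
\begin{align*}
\E_tX_t&=\sum_i\lambda_{t,i}w_i\big(f_i(\theta_t)+\ip{\nabla f_i(\theta_t)}{\theta^*-\theta_t}\big)\le\sum_i\lambda_{t,i}w_if_i(\theta^*)\le v^*,\\
\E_t\|S_t\|_2^2&=\|S_{t-1}\|_2^2+\E_t\|h_t\|_2^2-\|\E_th_t\|_2^2\le\|S_{t-1}\|_2^2+U^2 .
\end{align*}
By the second line, $\E_tP_t\le(\E_tP_t^2)^{1/2}\le P_{t-1}$. So $Y_t$ is a supermartingale, with $Y_0=U\sqrt T$.

Let $a_t$ be the result of replacing $g_t$ and $h_t$ by zero in the formula for $Y_t$; it is $\F_{t-1}$-measurable. Since $P_t$ is the Euclidean norm of $(S_t,U\sqrt{T-t})$, the triangle inequality gives
\[
|Y_t-a_t|\le|\ip{h_t}{\lambda_t}|+\|g_t\|_\infty\|\theta^*-\theta_t\|_1+\|h_t\|_2\le2(dRL+U).
\]
Now \eqref{eq:path} and Lemma~\ref{lm:azuma} prove (a). The expectation version follows from $\E Y_T\le Y_0$.

\textbf{Substituting the step sizes.} Put $A_\theta=L\sqrt{D_\theta C_\theta/(\mu_\theta T)}$ and $A_\lambda=U\sqrt{D_\lambda C_\lambda/(\mu_\lambda T)}$. The step sizes in (b) give $\rho_\theta=7A_\theta/\sqrt{20}$ and $\rho_\lambda=7A_\lambda/\sqrt{20}$. For $m\ge2$,
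\[
\tfrac12\le\ip{e_1}{e_1-\lambda_1}\le\|e_1\|_{\lambda,*}\|e_1-\lambda_1\|_\lambda\le\sqrt{2C_\lambda D_\lambda/\mu_\lambda},
\]
so $U/\sqrt T\le\sqrt8A_\lambda$. Since $7/\sqrt{20}+\sqrt8<\sqrt{20}$, part (b) follows from (a).\footnote{In the degenerate case $m=1$, we have $\lambda_t\equiv1$ and the iterates do not use $\hat f_t$, so we may take $\hat f_t=f(\theta_t)$. Then $S_t\equiv0$, and the proof runs with $P_t\equiv0$ and $\rho_\lambda=0$. The term $U/\sqrt T$ does not arise.}
\end{proof}

\subsection{Corollaries~\ref{cor:old} and~\ref{cor:new}: the constants}

\begin{proof}
For PGD, $\mu=1$, the norm is Euclidean, and $B(u;x)=\frac12\|u-x\|_2^2$. On $\Theta$, we have $B_\theta\le2dR^2$ and $\|g_t\|_2^2\le dL^2$. On $\Delta_m$, we have $B_\lambda(u;\lambda_1)=\frac12(\|u\|_2^2-1/m)\le\frac12$ and $\|e_i\|_2=1$, so any $D_\lambda\ge\frac12$ and $C_\lambda\ge1$ satisfy \eqref{eq:const}. For EG, negative entropy is $1$-strongly convex with respect to $\|\cdot\|_1$, $B_\lambda(u;\lambda_1)=\log m+\sum_iu_i\log u_i\le\log m$, and $\|e_i\|_\infty=1$. This proves Corollary~\ref{cor:old}.

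For Corollary~\ref{cor:new}, take $D_\lambda=\frac12$ and $C_\lambda=1$. The stated step sizes give $\rho_\theta=2dRL/\sqrt T$ and $\rho_\lambda=U/\sqrt T$. Substitute these into \eqref{eq:a}.
\end{proof}

\subsection{Discussion: unnormalized weights and instance-dependent constants}

This subsection is not needed for Theorem~\ref{th:main}. The ghost argument also works outside the stated setting, for any $w\ge0$ such that $\|h_t\|_\infty\le U$ and $\|h_t\|_{\lambda,*}^2\le C_\lambda U^2$ on the instance at hand. Our proof gives \eqref{eq:b} there too, after a change of $P_t$. The replacement rests on the known duality between strong convexity and smoothness \citep{kakade12}. It is close in spirit to a ghost sequence, and we claim no novelty for it.

Drop the subscript $\lambda$ from $B,D,C,\mu,\eta$ and the norms, and define
\[
\Phi(S)=\max_{u\in\Delta_m}\Big\{\ip Su+\frac{D-B(u;\lambda_1)}\eta\Big\},\qquad
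P_t=\Phi(S_t)+\frac{2\eta CU^2}\mu(T-t).
\]
Then $P_T\ge\max_iS_{T,i}$, and $\Phi$ is $1$-Lipschitz with respect to $\|\cdot\|_\infty$. So \eqref{eq:path} and the bound $|Y_t-a_t|\le2(dRL+U)$ remain valid. Let $u_S$ be the maximizer in $\Phi(S)$. By strong concavity, the expression in braces is at most $\Phi(S)-\frac\mu{2\eta}\|u-u_S\|^2$. Young's inequality then gives
\[
\Phi(S+\xi)\le\Phi(S)+\ip\xi{u_S}+\frac\eta{2\mu}\|\xi\|_*^2 .
\]
Take $S=S_{t-1}$ and $\xi=S_t-S_{t-1}$, for which $\E_t\xi=0$ and $\|\xi\|_*^2\le4CU^2$. This shows $\E_tP_t\le P_{t-1}$. Therefore \eqref{eq:a} holds with $U/\sqrt T$ replaced by $P_0/T=D/(\eta T)+2\eta CU^2/\mu$. At the step size in (b), this equals $13A_\lambda/\sqrt{20}$. Adding $\rho_\lambda=7A_\lambda/\sqrt{20}$ gives $\sqrt{20}A_\lambda$, which proves \eqref{eq:b}.

\end{document}
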